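# A STEREOGRAPHIC PROOF OF THE OPTIMALITY CONDITION FOR THE LOCAL NONGLOBAL MINIMIZER OF THE TRUST REGION SUBPROBLEM

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang and Xia characterized the local nonglobal minimizer of a quadratic function on the unit sphere of $\mathbb R^n$, $n\ge2$, by a strict second-order condition. We give a short proof of their theorem, including sufficiency and uniqueness. Stereographic projection from a KKT point sends the better feasible points to the set where a quadratic function on a hyperplane is negative. The KKT point is a local nonglobal minimizer exactly when that set is nonempty and bounded. The only theorems quoted in the proof are the first-order multiplier rule and Sylvester's law of inertia. The characterization on the unit ball, where the multiplier must be positive, follows from the same change of variables.

**Key words.** trust region subproblem, local minimizer, optimality condition, stereographic projection

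**AMS subject classifications.** 90C20, 90C26, 90C46

## 1. Introduction.

Let $n\ge2$, let $Q\in\mathbb R^{n\times n}$ be symmetric, and let $c\in\mathbb R^n$. The trust region subproblem and its equality version are

$$\text{(TI)}\quad \min f(x)=\tfrac12x^TQx+c^Tx\quad\text{s.t. } x^Tx\le1,$$

$$\text{(TE)}\quad \min f(x)=\tfrac12x^TQx+c^Tx\quad\text{s.t. } x^Tx=1.$$

Their global minimizers were characterized by Gay [2], Sorensen [8], and Moré and Sorensen [6]. Martínez [5] showed that each problem has at most one other local minimizer. He gave a necessary condition and a sufficient condition for it, which differ in the strictness of one inequality. Lucidi, Palagi, and Roma [4] proved that its multiplier in (TI) is positive.

Wang and Xia [10, Theorem 3.1] proved that the strict inequality is necessary. Starting from the results of Martínez, they compute the determinant of a reduced Hessian and then a third derivative along a curve. Wang, Song, and Xia [9] extended the third-derivative argument to a general quadratic constraint under a joint definiteness assumption.

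The simplest earlier argument that we know is due to Ai, Zhang, and Yuan [1, Lemma 2.12], who also allow a general quadratic constraint. It avoids third derivatives. From the second-order necessary condition and a negative eigenvalue of the Lagrangian Hessian, they construct a descent curve by solving the constraint in a plane and selecting one of two roots. A separate lemma shows that the Hessian is nonsingular, and the converse uses the second-order sufficient condition and the global optimality theorem [1, Lemma 2.17 and Theorem 2.18]. Passing to the scalar condition of [10, Theorem 3.1] is a further step.

Here one change of variables replaces these steps. It displays all feasible points better than a given KKT point at once, so that necessity and sufficiency both become the question of whether a quadratic inequality has a nonempty bounded solution set. The proof uses neither the classical second-order conditions, nor the global optimality theorem, nor any result of Martínez. The theorems are known, and our contribution is the proof.

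Section 2 collects the elementary facts that are needed. Section 3 proves the theorem for (TE) and credits the related earlier ideas. Section 4 deduces the theorem for (TI), and section 5 concludes.

We write $\|\cdot\|$ for the Euclidean norm, $I$ for the identity matrix, and $A\succeq0$ when $A$ is positive semidefinite. The eigenvalues of $Q$ are $\lambda_1\le\dots\le\lambda_n$, and their signs are unrestricted. The interval $(-\lambda_2,-\lambda_1)$ is empty if $\lambda_1=\lambda_2$.

## 2. KKT points and the secular function.

We quote two textbook results. The first is the multiplier rule [7, Theorem 12.1]: every local minimizer $x$ of (TE) is a *KKT point*, meaning that

$$(Q+\mu I)x+c=0,\qquad \|x\|=1 \tag{2.1}$$

for some $\mu\in\mathbb R$. The same holds, with $\mu\ge0$, at a local minimizer of (TI) on the sphere. Since $x\neq0$, the multiplier is determined by $x$. The second is Sylvester's law of inertia [3, Theorem 4.5.8]: the numbers of positive, negative, and zero eigenvalues of the matrix of a real quadratic form do not depend on the basis.

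For a pair $(x,\mu)$ satisfying (2.1), put

$$A=Q+\mu I,\qquad q(w)=w^TAw.$$

The quadratic function $f(z)+\frac\mu2(\|z\|^2-1)$ has Hessian $A$ and is stationary at $x$. This gives the standard identity

$$f(z)-f(x)=\tfrac12q(z-x)+\tfrac\mu2\left(1-\|z\|^2\right)\qquad\forall z\in\mathbb R^n. \tag{2.2}$$

Let $d_1,\dots,d_n$ be the coordinates of $c$ in an orthonormal basis of eigenvectors for $\lambda_1,\dots,\lambda_n$. The *secular function* is

$$\varphi(\mu)=\|(Q+\mu I)^{-1}c\|^2-1=\sum_{i=1}^n\frac{d_i^2}{(\lambda_i+\mu)^2}-1.$$

It is convex on $(-\lambda_2,-\lambda_1)$ because each summand is. If $A=Q+\mu I$ is nonsingular and $Ax+c=0$, then

$$\varphi(\mu)=\|x\|^2-1,\qquad \varphi'(\mu)=-2c^TA^{-3}c=-2x^TA^{-1}x. \tag{2.3}$$

In this notation, the necessary condition of [5] for (TE) asks that the multiplier be a zero of $\varphi$ in $(-\lambda_2,-\lambda_1)$ with $\varphi'(\mu)\ge0$. The sufficient condition asks for $\varphi'(\mu)>0$. Neither is assumed below.

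## 3. Characterizing the local nonglobal minimizer on the sphere.

For a KKT point $x$, define

$$T=\{v:\ x^Tv=0\},\qquad H=\{w:\ x^Tw=1\},\qquad N=\{w\in H:\ q(w)<0\}.$$

**LEMMA 3.1.** *A KKT point $x$ is a local nonglobal minimizer of* (TE) *if and only if $N$ is nonempty and bounded.*

*Proof.* The map

$$z(w)=x-\frac{2w}{\|w\|^2}$$

is a bijection from $\mathbb R^n\setminus\{0\}$ onto $\mathbb R^n\setminus\{x\}$, with inverse $z\mapsto2(x-z)/\|x-z\|^2$. Expanding the square gives

$$1-\|z(w)\|^2=\frac{4(x^Tw-1)}{\|w\|^2}. \tag{3.1}$$

So it maps $H$ onto the unit sphere with $x$ removed; this is inverse stereographic projection with pole $x$. For $w\in H$, using (2.2), we have

$$f(z(w))-f(x)=\frac{2q(w)}{\|w\|^4},\qquad \|z(w)-x\|=\frac2{\|w\|}. \tag{3.2}$$

The feasible points better than $x$ are therefore the points $z(w)$ with $w\in N$. They exist if and only if $N\ne\emptyset$, and they avoid a neighborhood of $x$ if and only if $N$ is bounded. □

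The next theorem contains [10, Theorem 3.1], which is (a)⇔(c) with uniqueness, and the (TE) part of [10, Theorem 3.2], which is (a)⇔(b).

**THEOREM 3.1.** *Let $n\ge2$. For $x\in\mathbb R^n$, the following are equivalent.*

(a) *$x$ is a local nonglobal minimizer of* (TE).

(b) *There is a $\mu$ satisfying* (2.1) *such that $Q+\mu I\not\succeq0$ and $v^T(Q+\mu I)v>0$ for all $v\ne0$ with $x^Tv=0$.*

(c) *There is a $\mu\in(-\lambda_2,-\lambda_1)$ such that $(Q+\mu I)x+c=0$, $\varphi(\mu)=0$, and $\varphi'(\mu)>0$.*

*At most one point $x$ has these properties.*

*Proof.* Each statement implies (2.1): for (a) use the multiplier rule, and for (c) use (2.3). So fix a pair $(x,\mu)$ satisfying (2.1).

If $p\in H$, every vector can be written uniquely as $tp+v$ with $t\in\mathbb R$ and $v\in T$. If also $Ap=mx$ for a scalar $m$, then $p^TAp=m$ and $v^TAp=0$, so

$$q(tp+v)=mt^2+q(v). \tag{3.3}$$

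(a)⇒(b). By Lemma 3.1, $N$ is bounded and contains a point $w$. In particular, $A\not\succeq0$. Suppose that $q(v)\le0$ for some nonzero $v\in T$. Replacing $v$ by $-v$ if necessary, assume $w^TAv\le0$. Then

$$q(w+tv)=q(w)+2t\,w^TAv+t^2q(v)<0\qquad\forall t\ge0. \tag{3.4}$$

Thus the bounded set $N$ contains a half-line, a contradiction.

(b)⇒(c). Since $q$ is positive definite on $T$, it attains its minimum over $H=x+T$ at some point $p$. There $Ap$ is orthogonal to $T$, so $Ap=mx$ for some $m$, and (3.3) holds. As $A\not\succeq0$, we must have $m<0$. By (3.3) and the law of inertia, $A$ has one negative and $n-1$ positive eigenvalues, that is, $\mu\in(-\lambda_2,-\lambda_1)$. Since $A^{-1}x=p/m$, (2.3) gives $\varphi(\mu)=0$ and $\varphi'(\mu)=-2/m>0$.

(c)⇒(a). Put $m=-2/\varphi'(\mu)<0$ and $p=mA^{-1}x$. By (2.3), $p\in H$, so (3.3) holds. Since $A$ has $n-1$ positive eigenvalues and $m<0$, the law of inertia shows that $q$ is positive definite on $T$. Setting $t=1$ in (3.3), we find that

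$$N=\left\{p+v:\ v\in T,\ q(v)<\frac{2}{\varphi'(\mu)}\right\}. \tag{3.5}$$

This set is nonempty and bounded, and Lemma 3.1 gives (a).

Finally, suppose that two points satisfy (c), with multipliers $\mu_1\le\mu_2$. Convexity gives

$$0=\varphi(\mu_2)-\varphi(\mu_1)\ge\varphi'(\mu_1)(\mu_2-\mu_1).$$

Hence $\mu_1=\mu_2$, and both points equal $-(Q+\mu_1I)^{-1}c$. □

This completes the proof of the main theorem. The following example shows what happens in the borderline case $\varphi'(\mu)=0$.

**EXAMPLE 3.1** (data from [10, Example 2.1]). Let $Q=\mathrm{Diag}(-13,13)$ and $c=\frac1{169}[-250,\ 3456]^T$. Then $x=-\frac1{13}[5,\ 12]^T$ is a KKT point with $\mu=\frac{119}{13}$ and $\varphi'(\mu)=0$. The line $H$ consists of the points $x+tv$ with $v=\frac1{13}[12,\ -5]^T$, and

$$q(x+tv)=\frac{238+240t}{13}.$$

So $N$ is a half-line, and $x$ is not a local minimizer.

**REMARK 3.1.** Several ingredients have earlier sources. Evaluating (2.2) at the second point where a line through $x$ meets the sphere is the classical way to derive the global optimality condition [7, Chapter 4], [8]. This device is used in [4] to improve on a nonglobal KKT point, and by Wu and Xia [11, section 2.1] at global minimizers on general quadrics.

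The choice of sign in (3.4) plays the role of the choice of root in [1, Lemma 2.12]. Like the curve constructed there, the image of our half-line lies in a plane section of the feasible set. What we add is the normalization $x^Tw=1$ and the resulting equivalence in Lemma 3.1. It straightens the curve, so no equation has to be solved and no eigenvector is needed. It also gives the converse, and it identifies $-2/\varphi'(\mu)$ as the minimum of $q$ on $H$ at a local nonglobal minimizer.

**REMARK 3.2.** The half-line argument is not special to the sphere. Let $g$ be a quadratic function with Hessian $B$, and let $x$ be a local nonglobal minimizer of $f$ on $\{g=0\}$ with $b=\nabla g(x)\ne0$. Let $\mu$ satisfy $\nabla f(x)+\mu b=0$, and now put $A=Q+\mu B$ and $q(w)=w^TAw$. We claim that $q(v)>0$ whenever $b^Tv=0$ and $v^TBv\ne0$. This is the main assertion of [1, Lemma 2.12] for an equality constraint.

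Indeed, $f(z)-f(x)=\frac12q(z-x)$ for feasible $z$, so the open set $\{q<0\}$ is nonempty. It contains a vector not orthogonal to $b$, and after scaling we obtain $w$ with $q(w)<0$ and $b^Tw=1$. If $q(v)\le0$, choose the sign of $v$ so that (3.4) holds, and put $w_t=w+tv$. For large $t$, the point $x-2w_t/(w_t^TBw_t)$ is well defined, feasible, and better than $x$. It tends to $x$ as $t\to\infty$, a contradiction.

## 4. Passing from the sphere to the ball.

The same change of variables gives the characterization for (TI), together with the strict complementarity result of [4].

**THEOREM 4.1.** *Let $n\ge2$. A point $x$ is a local nonglobal minimizer of* (TI) *if and only if it satisfies the equivalent conditions of Theorem* 3.1 *with $\mu>0$. In particular, there is at most one such point.*

*Proof.* Let $x$ be a local nonglobal minimizer of (TI). An unconstrained local minimizer of a quadratic function is global, so $\|x\|=1$, and (2.1) holds with $\mu\ge0$. Choose $u$ with $\|x+u\|\le1$ and $f(x+u)<f(x)$. Then $x^Tu\le-\frac12\|u\|^2<0$, and $q(u)<0$ by (2.2). Hence $u/(x^Tu)\in N$. By (3.2), the local minimizer $x$ of (TE) is not global.

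If $\mu=0$, then (2.2) gives $f(x+su)-f(x)=\frac12s^2q(u)<0$ for $0<s\le1$. These points lie in the ball, which contradicts local minimality. So $\mu>0$.

Conversely, let $x$ satisfy the conditions of Theorem 3.1 with $\mu>0$. It is not a global minimizer on the sphere, so it is not one on the ball. Take $p$ and $m<0$ as in the proof of Theorem 3.1. Write any point of the ball that is better than $x$ as $z(w)$, with $w=tp+v$ and $v\in T$. By (3.1) and (2.2),

$$t=x^Tw\ge1,\qquad q(w)+\mu(t-1)\|w\|^2<0.$$

Since $q(w)\ge(\lambda_1+\mu)\|w\|^2$, we get $1\le t<-\lambda_1/\mu$. Also $q(w)<0$, so $q(v)<-mt^2$ by (3.3). As $q$ is positive definite on $T$, these vectors $w$ form a bounded set. Because $\|z(w)-x\|=2/\|w\|$, the better points avoid a neighborhood of $x$. □

Corollary 3.1 and the (TI) part of Theorem 3.2 in [10] are worded with a nonnegative multiplier. For sufficiency it must be positive, as in the later statements [9, Theorem 3.3] and [1, Theorem 2.19].

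**EXAMPLE 4.1.** Let $Q=\mathrm{Diag}(-1,1)$ and $c=x=[1,\ 0]^T$. Condition (c) holds with $\mu=0$ and $\varphi'(0)=2$, so $x$ is the local nonglobal minimizer of (TE). However, $f([s,\ 0]^T)=f(x)-\frac12(1-s)^2$, so $x$ is not a local minimizer of (TI).

## 5. Conclusions.

Under stereographic projection from a KKT point of (TE), being a local nonglobal minimizer means that a quadratic function on a hyperplane is negative on a nonempty bounded set. Such a set contains no half-line, which forces the strict second-order condition, and it is then the ellipsoid (3.5). This yields the theorem of Wang and Xia in both its matrix and secular forms, as well as the version for the ball with a positive multiplier.
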